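\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}

\title{\bf Minimax Rates and Weak Limits of Dirichlet Depths for Arbitrary Finite Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dirichlet depth ranks realizations of a temporal point process by multiplying a weight on the number of events, raised to a power $r$, by a conditional depth of the inter-event times. Its sample version is known to be uniformly consistent when the number of events is bounded and two positivity conditions hold. We remove all three assumptions and determine the rate of convergence. An explicit rate, defined for every finite point process, bounds the uniform error of an estimator that does not know the law. The rate is minimax for every count distribution, every profile of dispersion of the inter-event times, every sample size and every $r$. We also obtain the weak limit of the sample depth and find a transition at $r=1/2$: when the conditional intensity is bounded above and away from zero, root-$n$ convergence holds if and only if $r>1/2$. For a homogeneous Poisson process with $r=1/2$, the expected error has exact order $\sqrt{\log\log n/n}$. The trimmed regions converge in Hausdorff distance at the root-$n$ rate for every law, apart from an explicit discrete set of levels. The main tool is a dimension-free comparison between the uniform distance of two conditional depths and Hilbert's projective metric.
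\end{abstract}

\noindent{\it Keywords:} Point process, Dirichlet depth, Minimax rate, Hilbert metric, Trimmed region

\section{Introduction}

A statistical depth orders observations from the center of a distribution to its outskirts. The idea goes back to \citet{Tukey75}, and \citet{ZSa} gave its usual axioms. Since a depth is computed from a sample, one needs to know how closely the sample depth and its trimmed regions follow their population versions. General convergence results of this kind are due to \citet{ZSb} and \citet{Dyck}.

For temporal point processes, both the number of events and their times are random. \citet{LW} combined a weight on the number of events with a Mahalanobis depth of the times. \citet{QCW} replaced the second factor by the Dirichlet depth, which respects the order of the events and the bounded time domain. The journal version \citep{QCWj}, as described by \citet{ZMW}, takes the first factor to be a univariate depth of the count instead of its probability. \citet{ZMW} introduced a log-ratio depth and proved convergence of its sample version for inhomogeneous Poisson processes. \citet{Shen} adapted the Dirichlet factor to processes observed up to a fixed number of events. \citet{FV} proved uniform limit laws for the halfspace depth of the intensity measure, which ranks locations rather than whole realizations.

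The closest result to ours is Theorem 3.1 of \citet{QCW}. It gives almost sure uniform convergence of the sample Dirichlet depth, and convergence of its trimmed regions, under three assumptions:
\begin{enumerate}
\item the number of events never exceeds a constant $K$;
\item each of the cardinalities $1,\dots,K$ has positive probability;
\item all conditional mean inter-event times are positive.
\end{enumerate}
The first assumption excludes every nontrivial Poisson process. The theorem gives no rate, and we know of no later rate, lower bound or limit law for this estimator.

The obstacle to a rate is that a sample of any size contains cardinalities observed only a few times. At these cardinalities the conditional depth is poorly estimated, on a simplex of high dimension, and only the weight keeps the error small. We determine the balance between these effects. Let $p_k$ be the probability of $k$ events, $w_k$ the weight of that cardinality, and $b_k$ a relative dispersion of its inter-event times, which is finite for every law. The rate is
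\[
\psi_n=\sup_{k:\,p_k>0}\ w_k^r\,\min\left\{1,\sqrt{\frac{b_k\{1+\log(k+1)\}}{np_k}}\right\}.
\]
We prove matching upper and lower bounds in terms of $\psi_n$, for both versions of the weight. The upper bounds make no assumption on the process.

Several ideas come from other problems. A supremum of variances multiplied by the logarithm of an index also governs local Glivenko--Cantelli bounds \citep{CK,BV} and the estimation of discrete distributions in the uniform norm \citep{CKL}. Discarding small counts to reach a minimax rate appears in \citet{HJW}. Hilbert's metric on probability measures is surveyed by \citet{CF}. Our concentration and testing arguments follow the standard methods in \citet{BLM} and \citet{Tsy}.

Sec.~\ref{sec:methods} defines the depth and the rate and states the comparison with Hilbert's metric. Sec.~\ref{sec:theory} contains the main results, and Sec.~\ref{sec:ill} works them out for specific processes. Sec.~\ref{sec:summary} concludes. The proofs are in the Supplementary Materials that follow it.

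\section{Methods}\label{sec:methods}

\subsection{Notation and Depth Definition}

The depth is invariant under scaling and shifting of time, so we work on $[0,1]$. Let $S_k=\{s\in\mathbb R^k:0\le s_1\le\dots\le s_k\le1\}$, and let $S$ be the disjoint union of the $S_k$, $k\ge0$. A realization $s\in S_k$ has cardinality $|s|=k$. Its inter-event times (IETs) form the vector
\[
u=(s_1,\ s_2-s_1,\ \dots,\ 1-s_k)
\]
in the probability simplex $X_k\subset\mathbb R^{k+1}$. For $a,u\in X_k$ put
\[
G(a,u)=\prod_{i:\,a_i>0}\Big(\frac{u_i}{a_i}\Big)^{a_i}=\exp\{-\KL(a\,\|\,u)\},
\]
where $\KL$ is the Kullback--Leibler divergence. As a multiple of a weighted geometric mean, $G(a,\cdot)$ is continuous and concave. Its maximum is $1$, attained at $u=a$.

Let $P$ be any law on $S$. Write $p_k=P(|s|=k)$, $p(B)=\sum_{k\in B}p_k$ and $\K=\{k:p_k>0\}$. For $k\in\K$ let $m_k=(m_{ik})_i=\E(u\mid |s|=k)$ and $I_k=\{i:m_{ik}>0\}$. To treat the two weights together, set
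\[
d_k=\min_{B\in\B_k}p(B),\qquad d_*=\max_k d_k,\qquad w_k=d_k/d_*,
\]
where $\B_k$ is one of the following families.
\begin{itemize}
\item {\bf Mass weight} \citep{QCW}: $\B_k$ contains only $\{k\}$, so $d_k=p_k$.
\item {\bf Rank weight} \citep{QCWj,ZMW}: $\B_k$ contains $\{0,\dots,k\}$ and $\{k,k+1,\dots\}$. Here $d_*\ge1/2$.
\end{itemize}
In both cases $p_k\le d_k\to0$. The maximum $d_*$ is attained in $\K$: if $p_k=0<d_k$, the largest $k'<k$ in $\K$ has $d_{k'}\ge d_k$.

Given $n$ independent realizations from $P$, let $N_k$ be the number with $k$ events and $\hat m_k$ their mean IET vector. Define $\hat p,\hat d_k,\hat d_*,\hat w_k$ from the frequencies $\hat p_k=N_k/n$.

\begin{defn}
Let $r>0$. The Dirichlet depth and the sample Dirichlet depth of $s\in S_k$ are
\[
D(s)=w_k^r\,G(m_k,u),\qquad D_n(s)=\hat w_k^r\,G(\hat m_k,u),
\]
with $D(s)=0$ if $p_k=0$ and $D_n(s)=0$ if $N_k=0$.
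\end{defn}

With the mass weight and the three assumptions above, these are the functions of \citet{QCW}. We write $\|\cdot\|$ for the supremum norm {\bf over all of $S$}. Results hold for both weights unless one is named. The symbols $c,C$ denote positive absolute constants, and $c_r,C_r$ depend only on $r$.

\subsection{Distance Between Conditional Depths}

The conditional depth is steep near the boundary of the simplex. As a result, the relevant error in $\hat m_k$ is the largest relative error of a coordinate. Put
\[
\rho(a,a')=\sup_{u\in X_k}|G(a,u)-G(a',u)|.
\]

\begin{lem}\label{lem:hilbert}
Let $a,a'\in X_k$ have the same support $I$, and set
\[
H=\log\frac{\max_{i\in I}(a_i'/a_i)}{\min_{i\in I}(a_i'/a_i)},\qquad
\lambda=\max_{i\in I}\max\Big\{\frac{a_i'}{a_i},\frac{a_i}{a_i'}\Big\}.
\]
Then $e^{-1}(1-1/\lambda)\le\rho(a,a')\le\min\{1,H\}$.
\end{lem}

The quantity $H$ is Hilbert's projective metric. Since $H\le2\log\lambda$, the distance $\rho$ is equivalent to $\min\{1,H\}$, with constants that depend neither on $k$ nor on the smallest coordinate of $a$. The proof is in Part A of the Supplementary Materials.

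\subsection{Dispersion and Rate}

\begin{defn}
For $k\in\K$, the dispersion $b_k$ is the smallest $b\ge1$ such that
\[
\E\big[(u_i/m_{ik})^j\ \big|\ |s|=k\big]\le j!\,b^{\,j-1}\qquad\text{for all }i\in I_k,\ j\ge2.
\]
\end{defn}

This places no restriction on $P$. Since $u_i\le1$, we always have $b_k\le\max_{i\in I_k}1/m_{ik}<\infty$, and $b_0=1$. If the events are independent and uniform given their number, the $j$th moment above is $j!\,(k+1)^jk!/(k+j)!\le j!$, so $b_k=1$.

\begin{defn}
Let $\ell_k=1+\log(k+1)$ and $\eps_k=\sqrt{b_k\ell_k/(np_k)}$. For $x\ge0$ put
\[
\psi_n(x)=\sup_{k\in\K}w_k^r\min\left\{1,\sqrt{\frac{b_k(\ell_k+x)}{np_k}}\right\},\qquad \psi_n=\psi_n(0).
\]
\end{defn}

Taking $k\in\K$ with $w_k=1$ shows that $\psi_n\ge n^{-1/2}$.

With the mass weight, a cardinality seen once receives weight at least $n^{-r}$, however improbable it is. The following variant removes this effect.

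\begin{defn}
For the mass weight, the thresholded depth $\widetilde D_n$ is the sample depth computed after discarding all realizations whose cardinality $k$ has $N_k<(r+2)\ell_k$. If none remains, $\widetilde D_n\equiv0$.
\end{defn}

\section{Asymptotic Theory}\label{sec:theory}

\subsection{Upper Bounds}

\begin{thm}\label{thm:as}
For every law $P$ on $S$ and every $r>0$, almost surely for all large $n$,
\begin{equation}\label{eq:as}
\|D_n-D\|\le C_r\left\{\psi_n(\log\log n)+\Big(\frac{\log n}{nd_*}\Big)^r\right\}.
\end{equation}
The right side tends to zero. In particular, $\sup_{s\in S}|D_n(s)-D(s)|\to0$ almost surely.
\end{thm}

\begin{thm}\label{thm:upper}
For every law $P$ on $S$, every $r>0$ and every $n\ge1$, the following hold.
\begin{enumerate}
\item With the rank weight, $\E\|D_n-D\|\le C_r\psi_n$.
\item With the mass weight, $\E\|\widetilde D_n-D\|\le C_r\psi_n$, and
\[
\E\|D_n-D\|\le C_r\left\{\psi_n+\Big(\frac{\log(en)}{nd_*}\Big)^r\right\}.
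\]
\item With the mass weight, $\E\|D_n-D\|\le C(p,r)\,\psi_n$ if $r>1/2$, or if $p_{k+1}\le\theta p_k$ for some $\theta<1$ and all large $k$.
\end{enumerate}
\end{thm}

Both theorems are proved in Part B of the Supplementary Materials.

\subsection{Minimax Optimality}

Fix a count distribution $p$ and any numbers $b_k\ge1$ with $b_0=1$, and form $\psi_n$ from them. Let $\mathcal P(p,b)$ be the class of laws $Q$ whose count probabilities satisfy $p_k/2\le q_k\le2p_k$ for all $k$, and whose dispersions are at most $b_k$. Write $D_Q$ for the depth of $Q$. Put $w_+=\sup\{w_k:k\in\K,\ k\ge1\}$, with $\sup\emptyset=0$. Thus $w_+=1$ unless the empty realization alone has the largest weight.

\begin{thm}\label{thm:lower}
Let $r>0$ and $n\ge1$.
\begin{enumerate}
\item For every $p$ and $b$,
\[
c_r\,w_+^r\,\psi_n\ \le\ \inf_{\hat D}\ \sup_{Q\in\mathcal P(p,b)}\E_Q\|\hat D-D_Q\|\ \le\ C_r\,\psi_n,
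\]
where the infimum is over all estimators. The upper bound is attained without knowledge of $p$ or $b$, by $D_n$ for the rank weight and by $\widetilde D_n$ for the mass weight.
\item If the events are independent and uniform given their number, then
\[
\E\|D_n-D\|\ge c\sup_{k\in\K,\,k\ge1}w_k^r\min\{1,\eps_k\}.
\]
\end{enumerate}
\end{thm}

The proof is in Part C of the Supplementary Materials. We note two consequences. First, $\sqrt n\,\psi_n$ increases to $\sup_{k\in\K}w_k^r\sqrt{b_k\ell_k/p_k}$. So when $p_0<1$, the root-$n$ rate is attainable on $\mathcal P(p,b)$ if and only if
\[
\sup_{k\in\K}\ w_k^{2r}b_k\ell_k/p_k<\infty .
\]
Second, the choice $p_1=1$, $b_1=n$ shows that no estimator is consistent uniformly over all laws, even among processes with exactly one event. Some dependence on the dispersion is therefore unavoidable.

\subsection{Weak Convergence}

Let $C_0(S)$ be the separable Banach space of continuous functions $f$ on $S$ with $\sup_{S_k}|f|\to0$. It contains $D$ and $D_n$. Take mutually independent variables
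\[
g_k\sim N(0,1),\qquad \Gamma_k\sim N\big(0,\operatorname{Cov}(u\mid|s|=k)/p_k\big),\qquad k\in\K.
\]
Put $W(B)=\sum_{k\in B\cap\K}\sqrt{p_k}\,g_k$ and $\K_*=\{k\in\K:w_k=1\}$, and define
\[
\zeta_k=\min\{W(B)/d_k:\ B\in\B_k,\ p(B)=d_k\},\qquad \zeta_*=\max_{l\in\K_*}\zeta_l .
\]
For $s\in S_k$ with $D(s)>0$, set
\begin{equation}\label{eq:limit}
\mathbb G(s)=D(s)\Big\{r(\zeta_k-\zeta_*)+\sum_{i\in I_k}\Gamma_{ik}\log\frac{u_i}{m_{ik}}\Big\}.
\end{equation}
Set $\mathbb G(s)=0$ elsewhere. The process $\mathbb G$ is Gaussian when the minima and the maximum above involve no ties. For the mass weight, this means that the count has a unique mode.

\begin{thm}\label{thm:clt}
\leavevmode
\begin{enumerate}
\item If $\K$ is finite, or if $w_k^{2r}b_k\ell_k/p_k\to0$ as $k\to\infty$ in $\K$, then $\sqrt n(D_n-D)$ converges weakly to $\mathbb G$ in $C_0(S)$.
\item If $\K$ is infinite and $r\le1/2$, then $\sqrt n\,\|D_n-D\|\to\infty$ in probability.
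\end{enumerate}
\end{thm}

The proof is in Part D of the Supplementary Materials. The transition in the second statement does not occur when the number of events is bounded.

\subsection{Trimmed Regions}

Let $D^\alpha=\{s\in S:D(s)\ge\alpha\}$ and $D_n^\alpha=\{s\in S:D_n(s)\ge\alpha\}$. Give $S$ the metric equal to $\max_i|s_i-s_i'|$ when $|s|=|s'|$, and to $1$ otherwise. Let $d_H$ be the associated Hausdorff distance.

\begin{thm}\label{thm:regions}
For every law $P$ on $S$ and every $r>0$, the following hold.
\begin{enumerate}
\item Almost surely for all large $n$, we have $D_n^{\alpha+\eps}\subset D^\alpha\subset D_n^{\alpha-\eps}$ for all $\alpha$, where $\eps$ is the right side of \eqref{eq:as}. If $P(D=\alpha)=0$, then almost surely $\liminf_nD_n^\alpha$ and $\limsup_nD_n^\alpha$ equal $D^\alpha$ up to a $P$-null set.
\item If $\alpha\in(0,1)$ is none of the numbers $w_k^r$, $k\in\K$, then $d_H(D_n^\alpha,D^\alpha)$ is $O_{\Prb}(n^{-1/2})$, and almost surely it is $O(\sqrt{\log\log n/n})$.
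\item With the mass weight, if $\alpha=w_k^r\in(0,1)$ for some $k$, then almost surely $d_H(D_n^\alpha,D^\alpha)=1$ for infinitely many $n$.
\end{enumerate}
\end{thm}

The proof is in Part E of the Supplementary Materials. Theorem~\ref{thm:as} and the first statement together contain the theorem of \citet{QCW}, without its three assumptions.

\section{Illustration}\label{sec:ill}

\subsection{Processes with Bounded Intensity}

\begin{cor}
Suppose that the conditional intensity, which may depend on the history in any way, takes values in $[\lambda_-,\lambda_+]\subset(0,\infty)$. If $r>1/2$, then $\sqrt n(D_n-D)$ converges weakly to $\mathbb G$ in $C_0(S)$. If $r\le1/2$, then $\sqrt n\|D_n-D\|\to\infty$ in probability.
\end{cor}

\begin{proof}
The density of the process on $S_k$ is $\prod_i\lambda(s_i\mid H_{s_i})\exp\{-\int_0^1\lambda(t\mid H_t)\,dt\}$ \citep[Sec.~7.2]{DVJ}. It lies between $\lambda_-^ke^{-\lambda_+}$ and $\lambda_+^k$. Hence $\K$ is infinite, and
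\[
d_k\le e^{\lambda_+}\lambda_+^k/k!,\qquad p_km_{ik}\ge e^{-\lambda_+}\lambda_-^k/(k+1)!.
\]
As $b_k\le\max_i1/m_{ik}$, we get $w_k^{2r}b_k\ell_k/p_k\le A^{k+1}(k!)^{1-2r}$ for a constant $A$ not depending on $k$. Now apply Theorem~\ref{thm:clt}.
\end{proof}

\subsection{Processes with Bounded Dispersion}

Suppose that, given their number and a possibly random density $f$ with $1/\kappa\le f\le\kappa$, the events are independent draws from $f$. This covers Poisson and Cox processes whose intensity has a bounded ratio of maximum to minimum. By the quantile transformation, each IET is within a factor $\kappa$ of a uniform spacing. Thus $\E[(u_i/m_{ik})^j\mid |s|=k]\le\kappa^{2j}j!$, and $b_k\le\kappa^4$.

When the $b_k$ are bounded, the order of $\psi_n$ depends only on the count distribution. Table~\ref{tab} lists three cases. In each of them $D_n$ itself attains the rate, by Theorem~\ref{thm:upper}.

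\begin{table}[h]
\centering
\caption{Order of $\psi_n$ for bounded dispersion ($0<\theta<1<\gamma$)}\label{tab}
\begin{tabular}{c|c|c|c|c}
\hline\hline
Count distribution & Weight & $r_c$ & $r\le r_c$ & $r>r_c$\\
\hline
$p_k\asymp\theta^k$ & either & $1/2$ & $(\log\log n/n)^r$ & $n^{-1/2}$\\
$p_k\asymp(k+1)^{-\gamma}$ & mass & $1/2$ & $(\log n/n)^r$ & $n^{-1/2}$\\
$p_k\asymp(k+1)^{-\gamma}$ & rank & $\gamma/(2\gamma-2)$ & $(\log n/n)^{r(\gamma-1)/\gamma}$ & $n^{-1/2}$\\
\hline
\end{tabular}
\end{table}

To verify the table, note that $w_k^r\asymp p_k^{a/2}$ with $a=r/r_c$. If $a>1$, the condition of Theorem~\ref{thm:clt}(1) holds. If $a\le1$, then $\min\{1,\eps_k\}\le\eps_k^a$, so the $k$th term of $\psi_n$ is at most a constant times $\min\{p_k,\ell_k/n\}^{a/2}$. When $p_k\ge1/n$, the factor $\ell_k$ is $O(\log\log n)$ in the first row and $O(\log n)$ in the others. The resulting bound is attained in order at a $k$ with $np_k\asymp\ell_k$.

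\begin{cor}
For a homogeneous Poisson process and every $r>0$, $\E\|D_n-D\|\asymp\psi_n$. This order is $n^{-1/2}$ if $r>1/2$ and $\sqrt{\log\log n/n}$ if $r=1/2$. If $r<1/2$, it is $O((\log\log n/n)^r)$, and this bound is attained along a subsequence.
\end{cor}

\begin{proof}
The terms $k=0$ and $k=1$ of $\psi_n$ have the same order, so Theorems~\ref{thm:upper} and \ref{thm:lower}(2) give the first claim. Since $w_k\asymp p_k$, the upper bounds on $\psi_n$ follow as in the first row of the table. For the lower bounds, use $\log(1/p_k)\sim k\log k$. Take $k=\lfloor\sqrt{\log n}\rfloor$ when $r=1/2$, and $n=\lceil\ell_k/p_k\rceil$ when $r<1/2$.
\end{proof}

\subsection{The Effect of Thresholding}

With the mass weight and $r<1/2$, the unmodified depth can miss the minimax rate by a power of $n$. Let $p_1=1/2$, spread the remaining mass evenly over $\lceil n^{1/r}\rceil$ other cardinalities, and take independent uniform event times. Those cardinalities have $w_k^r\le1/n$, so $\psi_n\asymp n^{-1/2}$. With probability $1-2^{-n}$ one of them is observed, and then $\|D_n-D\|\ge n^{-r}-n^{-1}$. The thresholded depth has expected error $O(n^{-1/2})$.

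\section{Summary}\label{sec:summary}

The sample Dirichlet depth is uniformly consistent for every finite point process, and $\psi_n$ is the minimax rate for estimating the depth. The power $r$, introduced to balance the two factors, also decides whether root-$n$ inference is possible over the whole space. Trimmed regions at a fixed positive level involve finitely many cardinalities, and they keep the root-$n$ rate for every $r$ outside the exceptional levels.

Our results concern the estimator based on conditional sample means. They do not cover the resampling algorithm or the time-rescaling depth of \citet{QCW}. The minimax classes leave the conditional laws at different cardinalities unrelated, so a model that links them may allow faster rates. We have not determined the best constants.

\appendix
\section*{Supplementary Materials}

\section{Proof of Lemma \ref{lem:hilbert}}

{\bf Upper bound.} Clearly $\rho\le1$. If $u_i=0$ for some $i\in I$, both values of $G$ vanish. Otherwise, for $t\in[0,1]$ let $a(t)$ be the probability vector on $I$ proportional to $a_i^{1-t}(a_i')^t$. Then $\dot a_i=a_ih_i$, where $h_i$ is $\log(a_i'/a_i)$ minus its $a(t)$-average. So $|h_i|\le H$ and $\sum_i\dot a_i=0$. Put $L(t)=\KL(a(t)\,\|\,u)$. With $a_i=a_i(t)$,
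\begin{align*}
|\dot L|&\le H\sum_{i\in I}a_i\Big|\log\frac{a_i}{u_i}\Big|
=H\Big\{L+2\sum_{i\in I}a_i\Big(\log\frac{u_i}{a_i}\Big)_+\Big\}\\
&\le H\Big\{L+2\sum_i(u_i-a_i)_+\Big\}\le H(L+\sqrt{2L}).
\end{align*}
The last step is Pinsker's inequality. This bound on the absolute log-ratio is known \citep{Barron}. Since $e^{-L}(L+\sqrt{2L})\le e^{-1}+e^{-1/2}<1$, the derivative of $e^{-L(t)}$ is at most $H$ in absolute value. Integration gives $\rho\le H$.

{\bf Lower bound.} We may assume $\lambda>1$ and, by symmetry, $a_1'=\lambda a_1$ with $a_1>0$. Then $a_1<1$. For $t\in(0,a_1)$ let $u_1=t$ and $u_i=(1-t)a_i/(1-a_1)$ for $i>1$. Put
\[
f(x)=x\log\frac xt+(1-x)\log\frac{1-x}{1-t}.
\]
Then $\KL(a\,\|\,u)=f(a_1)$, and $\KL(a'\,\|\,u)\ge f(a_1')$ by the log-sum inequality. As $t$ decreases from $a_1$ to $0$, the value $f(a_1)$ increases from $0$ to $\infty$. Choose $t$ with $f(a_1)=1$. Since $f$ is convex and $f(t)=0$, we have $f(a_1')\ge(a_1'-t)/(a_1-t)\ge\lambda$. Hence $\rho\ge e^{-1}-e^{-\lambda}\ge e^{-1}(1-1/\lambda)$. \qed

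\section{Proofs of Theorems \ref{thm:as} and \ref{thm:upper}}

We work on the event of probability one on which every observed cardinality $k$ lies in $\K$, and every observation with $k$ events has $u_i=0$ for $i\notin I_k$.

\subsection{Reduction to Single Cardinalities}

Let $R_k=\hat d_k/d_k$ for $k\in\K$. Define $F_n(s)=(w_kR_k)^rG(\hat m_k,u)$ on $S_k$ if $N_k>0$, and $F_n=0$ elsewhere. The maximum $\hat d_*$ is attained at an observed cardinality, so $D_n=F_n/\|F_n\|$. Since $\|D\|=1$,
\begin{equation}\label{eq:norm}
\|D_n-D\|\le\big|\|F_n\|-1\big|+\|F_n-D\|\le2\sup_{k\in\K}\Delta_k,\qquad \Delta_k:=\sup_{S_k}|F_n-D|.
\end{equation}

For $k\in\K$ consider the following functions of a realization, at most $k+3$ in number:
\[
\frac{u_i\,1\{|s|=k\}}{p_km_{ik}}\quad(i\in I_k),\qquad \frac{1\{|s|\in B\}}{p(B)}\quad(B\in\B_k).
\]
Each such function $V$ is nonnegative and satisfies
\begin{equation}\label{eq:mom}
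\E V=1,\qquad \E V^j\le j!\,\beta_k^{\,j-1}\quad(j\ge2),\qquad \beta_k:=b_k/p_k.
\end{equation}
Let $\delta_k=\delta_{k,n}$ be the largest absolute deviation from $1$ of their sample means. Then $|R_k-1|\le\delta_k$.

Suppose $\delta_k\le1/2$. Then $N_k>0$, the vector $\hat m_k$ has support $I_k$, and the ratios $\hat m_{ik}/m_{ik}$ are proportional to the sample means of the first group of functions. Lemma~\ref{lem:hilbert} gives
\[
\rho(\hat m_k,m_k)\le\log\frac{1+\delta_k}{1-\delta_k}\le3\delta_k,
\]
and therefore $\Delta_k\le w_k^r(|R_k^r-1|+3\delta_k)\le C_rw_k^r\delta_k$.

For any value of $\delta_k$, both $F_n$ and $D$ are nonnegative, so
\begin{equation}\label{eq:crude}
\Delta_k\le w_k^r\max\{1,R_k\}^r .
\end{equation}
Using \eqref{eq:crude} when $\delta_k>1/2$, we obtain in all cases
\begin{equation}\label{eq:fine}
\Delta_k\le C_rw_k^r\,\delta_k(1+\delta_k)^r .
\end{equation}
Finally, let $M=\max\{n\hat d_k:k\in\K,\ R_k>e^2\}$, with $\max\emptyset=0$. Then \eqref{eq:crude} gives
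\begin{equation}\label{eq:over}
\Delta_k\le e^{2r}w_k^r+\{M/(nd_*)\}^r .
\end{equation}

\subsection{Two Probability Bounds}

\begin{lem}\label{lem:bern}
Let $N\ge1$, $x\ge0$ and $t_k=3\ell_k+x$. With probability at least $1-e^{-x}$,
\[
n\,\delta_{k,n}\le2\sqrt{N\beta_kt_k}+\beta_kt_k\qquad\text{for all }k\in\K\text{ and }n\le N.
\]
\end{lem}

\begin{proof}
Let $V$ satisfy \eqref{eq:mom} with $\beta=\beta_k$. Expanding the exponential gives
\[
\log\E e^{\pm\theta(V-1)}\le\frac{\beta\theta^2}{1-\beta\theta},\qquad 0<\theta<1/\beta .
\]
Apply Doob's inequality to the exponentials of the centered partial sums, with $\theta=a/(1+\beta a)$ and $a=\sqrt{t/(N\beta)}$. The probability that one of the first $N$ centered sums exceeds $2\sqrt{N\beta t}+\beta t$ in absolute value is then at most $2e^{-t}$. A union bound completes the proof, because $\sum_k2(k+3)e^{-3\ell_k}\le6e^{-3}\pi^2/6<1$.
\end{proof}

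Let $Z=\max\{\delta_k/\eps_k:k\in\K,\ \eps_k\le1\}$. Taking $N=n$ and using $t_k\le3(1+x)\ell_k$ gives $\Prb\{Z>7(1+x)\}\le e^{-x}$. So every moment of $Z$ is bounded by a constant depending only on its order. From \eqref{eq:fine},
\begin{equation}\label{eq:heavy}
\Delta_k\le C_r(1+Z)^{r+1}w_k^r\eps_k\qquad\text{if }\eps_k\le1.
\end{equation}
Using \eqref{eq:over} for the remaining $k$, we have for all $k\in\K$
\begin{equation}\label{eq:all}
\Delta_k\le C_r(1+Z)^{r+1}w_k^r\min\{1,\eps_k\}+\{M/(nd_*)\}^r .
\end{equation}

\begin{lem}\label{lem:over}
Let $t\ge1$ and $y\ge e^2$.
\begin{enumerate}
\item For either weight, $\Prb(M\ge t)\le ne^{2-t}$.
\item For the rank weight, $\Prb(M\ge t)\le4e^{-t}$, and $Y=\sup_{k\in\K}R_k$ satisfies $\Prb(Y>y)\le4e/y$.
\item For the mass weight, $\widetilde Y=\sup_{k\in\K}R_k1\{N_k\ge(r+2)\ell_k\}$ satisfies $\Prb(\widetilde Y>y)\le2(e/y)^{r+2}$.
\end{enumerate}
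\end{lem}

\begin{proof}
Since $M$ is an integer, we may take $t$ to be an integer. We use the bound
\[
\Prb\{\mathrm{Bin}(n,\pi)\ge j\}\le\binom nj\pi^j\le(en\pi/j)^j .
\]

Take the mass weight. If $M\ge t$, then $N_k\ge j_k:=\max\{t,\lceil e^2np_k\rceil\}$ for some $k$. For each $k$ this has probability at most $(enp_k/j_k)e^{-(j_k-1)}\le np_ke^{2-t}$. Summing over $k$ proves (1) for this weight.

If $\widetilde Y>y$, then $N_k\ge\max\{(r+2)\ell_k,\ ynp_k\}$ for some $k$. For each $k$ this has probability at most
\[
(e/y)^{(r+2)\ell_k}\le(e/y)^{r+2}(k+1)^{-2}.
\]
Summing proves (3).

Now take the rank weight, and fix one of the two nested families of intervals. For an integer $j\ge1$, let $B_j$ be the union of its members with $p(B)\le j/(yn)$. By nesting, $p(B_j)\le j/(yn)$. If some member satisfies $n\hat p(B)=j>ynp(B)$, then $n\hat p(B_j)\ge j$, which has probability at most $(e/y)^j$. If $R_k>y$ and $n\hat d_k\ge t$, the interval attaining $d_k$ is such a member for some $j\ge t$. Summing over $j\ge t$ and both families gives
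\[
\Prb\{R_k>y\text{ and }n\hat d_k\ge t\text{ for some }k\in\K\}\le4(e/y)^t .
\]
The choices $y=e^2$ and $t=1$ give the two claims in (2), and the first of them implies (1).
\end{proof}

\subsection{Proof of Theorem \ref{thm:as}}

Apply Lemma~\ref{lem:bern} with $N=2^j$ and $x=2\log j$. By the Borel--Cantelli lemma, its conclusion holds almost surely for all large $j$. Let $2^{j-1}<n\le2^j$ and $\eta_k^2=\beta_k(\ell_k+\log\log n)/n$. For large $n$ we have $t_k\le3(\ell_k+\log\log n)$, so
\[
\delta_k\le4\sqrt3\,\eta_k+6\eta_k^2\le13\eta_k\qquad\text{whenever }\eta_k\le1.
\]
Lemma~\ref{lem:over}(1) and the Borel--Cantelli lemma give $M\le3\log n+2$ for all large $n$, almost surely. Use \eqref{eq:fine} when $\eta_k\le1$ and \eqref{eq:over} when $\eta_k>1$. Then \eqref{eq:norm} yields \eqref{eq:as}.

The $k$th term of $\psi_n(\log\log n)$ tends to zero for each fixed $k$. It is also at most $w_k^r$, which tends to zero as $k\to\infty$. Hence $\psi_n(\log\log n)\to0$. \qed

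\subsection{Proof of Theorem \ref{thm:upper}}

{\bf Rank weight.} If $r\ge1/2$, use \eqref{eq:norm} and \eqref{eq:all}. Lemma~\ref{lem:over}(2) and $d_*\ge1/2$ give $\E\{M/(nd_*)\}^r\le C_rn^{-r}\le C_r\psi_n$. If $r<1/2$, use \eqref{eq:heavy} when $\eps_k\le1$. When $\eps_k>1$, we have $w_k^r\le\psi_n$, so \eqref{eq:crude} gives $\Delta_k\le\psi_n\max\{1,Y\}^r$. Lemma~\ref{lem:over}(2) shows that $\E Y^r\le C_r$.

{\bf Mass weight, thresholded.} Let $\widetilde F_n$ equal $F_n$ on the retained cardinalities and $0$ elsewhere, and let $\widetilde\Delta_k=\sup_{S_k}|\widetilde F_n-D|$. As in \eqref{eq:norm}, $\|\widetilde D_n-D\|\le2\sup_k\widetilde\Delta_k$. This also holds when $\widetilde F_n\equiv0$.

If $\eps_k>1$, then $\widetilde\Delta_k\le\psi_n\max\{1,\widetilde Y\}^r$, and $\E\widetilde Y^r\le C_r$ by Lemma~\ref{lem:over}(3). If $\eps_k\le1$ and $k$ is retained, \eqref{eq:heavy} applies. If $\eps_k\le1$ and $k$ is discarded, then $R_k<(r+2)\ell_k/(np_k)\le(r+2)\eps_k$. Thus $1\le R_k+\delta_k\le(r+2+Z)\eps_k$, and
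\[
\widetilde\Delta_k=w_k^r\le(r+2+Z)\psi_n .
\]
Taking expectations gives $\E\|\widetilde D_n-D\|\le C_r\psi_n$.

{\bf Mass weight, unmodified.} Lemma~\ref{lem:over}(1) gives $\E M^r\le C_r\{\log(en)\}^r$. With \eqref{eq:all}, this completes (2). It also gives (3) for $r>1/2$, because $\psi_n\ge n^{-1/2}$.

Finally let $r\le1/2$ and $p_{k+1}\le\theta p_k$ for $k\ge k_0$. Every set $J$ of cardinalities then satisfies $\sum_{k\in J}w_k\le A\max_{k\in J}w_k$, with $A=k_0+1/(1-\theta)$. Take $J=\{k\in\K:\eps_k>1\}$. By \eqref{eq:crude}, Jensen's inequality and $\E R_k=1$,
\[
\E\sup_{k\in J}\Delta_k\le\psi_n+\E\Big(\sum_{k\in J}w_kR_k\Big)^r\le(1+A^r)\psi_n .
\]
Together with \eqref{eq:heavy}, this proves (3). \qed

\section{Proof of Theorem \ref{thm:lower}}

\subsection{The Minimax Bound}

For $Q\in\mathcal P(p,b)$, each weight is at most $4w_k$ and each count probability is at least $p_k/2$. So the rate of $Q$ is at most $C_r\psi_n$, and the upper bound follows from Theorem~\ref{thm:upper}. For the lower bound we use a standard testing argument.

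\begin{lem}\label{lem:test}
Let $J\ge1$, and let $Q_0,\dots,Q_J$ have depths at pairwise distance at least $2\gamma$. Suppose that $n\chi^2(Q_j,Q_0)\le\{1+\log(J+1)\}/4$ for all $j$. Then every estimator satisfies $\max_j\E_{Q_j}\|\hat D-D_{Q_j}\|\ge\gamma/4$.
\end{lem}

\begin{proof}
The events $A_j=\{\|\hat D-D_{Q_j}\|<\gamma\}$ are disjoint. Suppose $Q_j^n(A_j)\ge3/4$ for all $j$. Then $Q_0^n(A_j)\le1/(4J)$ for some $j\ge1$. By the Cauchy--Schwarz inequality,
\[
\frac9{16}\le\{1+\chi^2(Q_j,Q_0)\}^n\,Q_0^n(A_j)\le\frac{(2eJ)^{1/4}}{4J}<\frac9{16},
\]
a contradiction. So for some $j$ the error is at least $\gamma$ with probability at least $1/4$.
\end{proof}

Fix $k\in\K$ and put $\delta=\frac14\min\{1,\eps_k\}$. We bound the minimax risk below by a multiple of $w_k^r\delta$.

{\bf The case $k\ge1$.} Let $\pi=1/(2b_k)$ and $\eta=\pi/2$. For $v\in(0,1)$, let $f_v$ be the mixture that gives weight $v$ to the uniform law on $(1-\eta,1)$ and weight $1-v$ to the uniform law on $(0,\eta)$. Its mean is $\mu(v)=\eta/2+v(1-\eta)$. With $\pi'=(1+\delta)\pi$,
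\[
\pi\le\mu(\pi)\le\frac{5\pi}4,\qquad
\frac{\mu(\pi')}{\mu(\pi)}\ge1+\frac{3\delta}5,\qquad
\chi^2(f_{\pi'},f_\pi)=\frac{\delta^2\pi}{1-\pi}\le\frac{\delta^2}{b_k}.
\]

We define laws $Q_0,\dots,Q_k$, all with count distribution $p$. At cardinalities other than $k$, the events are independent and uniform. At cardinality $k$, let
\[
u_i=\frac{\xi_i}{2k}\quad(i\le k),\qquad u_{k+1}=1-\sum_{i\le k}u_i\ge\frac12,
\]
with independent $\xi_i$. Under $Q_0$ all $\xi_i$ have law $f_\pi$. Under $Q_j$, the law of $\xi_j$ alone is changed to $f_{\pi'}$.

Under each of these laws, every $u_i$ at cardinality $k$ is at most $2b_k$ times its mean. So the $h$th moment of their ratio is at most $(2b_k)^{h-1}\le h!\,b_k^{h-1}$, and $Q_j\in\mathcal P(p,b)$.

For any two of the laws, some mean IET differs by a factor of at least $1+3\delta/5$. By Lemma~\ref{lem:hilbert}, their depths are at distance at least $w_k^r\delta/6$. Also $n\chi^2(Q_j,Q_0)\le np_k\delta^2/b_k\le\ell_k/16$. Lemma~\ref{lem:test} with $J=k$ bounds the minimax risk below by $w_k^r\delta/48$.

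{\bf The case $k=0$.} Here $d_0=p_0$ for both weights. First suppose $p_0>d_*/2$. Every $l\ge1$ in $\K$ then has $p_l\le d_*<2p_0$, so $\eps_l\ge\eps_0/\sqrt2$. The previous case gives the lower bound $c\,w_+^r\min\{1,\eps_0\}$, which suffices.

Now suppose $p_0\le d_*/2$. Compare $p$ with the count distribution
\[
q_0=(1-\delta)p_0,\qquad q_l=p_l\Big(1+\frac{\delta p_0}{1-p_0}\Big)\quad(l\ge1),
\]
using independent uniform events under both. Both laws lie in $\mathcal P(p,b)$, and $n\chi^2=n\delta^2p_0/(1-p_0)\le1/8$. No set of cardinalities loses more than $\delta p_0$ in probability, so the new value of $d_*$ is at least $(1-\delta/2)d_*$. The new weight of cardinality $0$ is therefore at most
\[
w_0\,\frac{1-\delta}{1-\delta/2}\le w_0(1-\delta/2).
\]
The two depths differ by at least $c_rw_0^r\delta$ at the empty realization, and Lemma~\ref{lem:test} applies with $J=1$.

Taking the supremum over $k$ proves the first statement.

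\subsection{Uniform Event Times}

Fix $k\ge1$ in $\K$. By Markov's inequality, $N_k\le2np_k$ with probability at least $1/2$. If $N_k=0$, the error is at least $w_k^r$. So condition on $N_k=N$ with $1\le N\le2np_k$. Comparing the maxima of $D_n$ and $D$ on $S_k$ gives $|\hat w_k^r-w_k^r|\le\|D_n-D\|$. The triangle inequality then gives
\begin{equation}\label{eq:rholow}
\|D_n-D\|\ge\tfrac12\,w_k^r\,\rho(\hat m_k,m_k).
\end{equation}

The variable $(k+1)u_i-1$ has mean $0$, variance $k/(k+2)\in[1/3,1]$, and fourth moment at most $C$. Let $T$ be a sum of $h$ independent copies. Then $\E T^4\le Ch^2$, and H\"older's inequality gives
\[
2\E T_+=\E|T|\ge(\E T^2)^{3/2}(\E T^4)^{-1/2}\ge c\sqrt h .
\]
By the Paley--Zygmund inequality, $\Prb(T\ge c_0\sqrt h)\ge c_1$ for absolute constants $c_0,c_1\in(0,1/2]$.

Put $J=\min\{N,\ 1+\lfloor\log(k+1)/\log(1/c_1)\rfloor\}$. Split the $N$ observations into $J$ groups, each of size at least $N/(2J)$, and apply the last bound in every group. With $\sigma=c_0\sqrt{J/(2N)}$, we get for each $i$
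\[
\Prb\{(k+1)\hat m_{ik}\ge1+\sigma\}\ge c_1^J\ge c_1/(k+1).
\]

We now use three facts from \citet{JP}. Dirichlet vectors are negatively associated. Negative association is preserved by joining independent families and by taking increasing functions of disjoint sets of coordinates. For negatively associated variables, the probability that all lie below given levels is at most the product of the marginal probabilities. Hence
\[
\Prb\Big\{\max_i\,(k+1)\hat m_{ik}<1+\sigma\Big\}\le\Big(1-\frac{c_1}{k+1}\Big)^{k+1}\le e^{-c_1}.
\]
On the complementary event, Lemma~\ref{lem:hilbert} gives $\rho(\hat m_k,m_k)\ge\sigma/(2e)$. Since $J\ge c\min\{N,\ell_k\}$, $N\le2np_k$ and $b_k=1$, we have $\sigma\ge c\min\{1,\eps_k\}$. The claim follows from \eqref{eq:rholow}. \qed

\section{Proof of Theorem \ref{thm:clt}}

We first treat finitely many cardinalities. This step needs no condition on $P$ or $r$.

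\begin{lem}\label{lem:finite}
For every $K$, the restriction of $\sqrt n(D_n-D)$ to $\{|s|\le K\}$ converges weakly in the uniform norm to the restriction of $\mathbb G$. Also, $\sup_{|s|\le K}|D_n-D|=O(\sqrt{\log\log n/n})$ almost surely.
\end{lem}

\begin{proof}
We have $\sup_k|\hat d_k-d_k|\to0$ almost surely, and $d_k\to0$. So for large $n$, the maximum $\hat d_*$ is attained in the finite set $\K_*$, and
\[
\hat w_k=w_kR_k\big/\max_{l\in\K_*}R_l .
\]
Only finitely many sample means of bounded variables are involved.

By the multivariate central limit theorem, $\sqrt n\{\hat p(B)-p(B)\}$ and $\sqrt n(\hat m_k-m_k)$ converge jointly to $W(B)-p(B)W(\K)$ and $\Gamma_k$. These limits have the stated independence, because the variables $(u-m_k)1\{|s|=k\}$ are uncorrelated with one another and with every bounded function of $|s|$. For large $n$, the minimum defining $\hat d_k$ is attained at a set with $p(B)=d_k$. Hence, jointly with the limits above,
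\begin{equation}\label{eq:wlim}
\sqrt n(R_k-1)\Rightarrow\zeta_k-W(\K),\qquad \sqrt n(\hat w_k^r-w_k^r)\Rightarrow r\,w_k^r(\zeta_k-\zeta_*).
\end{equation}

For $a_0>0$, the functions $x^a|\log x|^j$ with $j\le2$ are bounded uniformly in $x\in(0,1]$ and $a\ge a_0$. Therefore the first two derivatives of $G(a,u)$ in $(a_i)_{i\in I_k}$ are bounded near $m_k$, uniformly in $u$. Since the coordinates of $\hat m_k-m_k$ sum to zero,
\[
G(\hat m_k,u)-G(m_k,u)=G(m_k,u)\sum_{i\in I_k}(\hat m_{ik}-m_{ik})\log\frac{u_i}{m_{ik}}+O(|\hat m_k-m_k|^2)
\]
uniformly in $u$. The linear term extends continuously by $0$ to the points where $G(m_k,u)=0$. Together with \eqref{eq:wlim}, this gives the limit \eqref{eq:limit}.

The same formulas bound the error on $\{|s|\le K\}$, for large $n$, by a constant times the largest deviation of the finitely many sample means. The law of the iterated logarithm gives the last claim.
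\end{proof}

{\bf First statement.} If $\K$ is finite, the lemma suffices. Otherwise $w_k\ge p_k$ shows that the hypothesis forces $r>1/2$. By \eqref{eq:all},
\[
\sqrt n\sup_{k>K}\Delta_k\le C_r(1+Z)^{r+1}\sup_{k>K}w_k^r\sqrt{b_k\ell_k/p_k}+\sqrt n\,\{M/(nd_*)\}^r .
\]
The last term tends to zero in probability, by Lemma~\ref{lem:over}(1) and $r>1/2$. Next,
\[
|D_n-D|\le\frac{|F_n-D|+D\,\big|\|F_n\|-1\big|}{\|F_n\|}.
\]
For large $n$ we have $\|F_n\|=\max_{l\in\K_*}R_l^r=1+O_{\Prb}(n^{-1/2})$. Also $\sup_{|s|>K}D\to0$. Hence, for every $x>0$,
\begin{equation}\label{eq:tail}
\lim_{K\to\infty}\limsup_{n\to\infty}\Prb\Big\{\sqrt n\sup_{|s|>K}|D_n-D|>x\Big\}=0 .
\end{equation}
Apply Lemma~\ref{lem:finite} and the portmanteau theorem on $\{K<|s|\le K'\}$, and let $K'\to\infty$. By \eqref{eq:tail}, $\sup_{|s|>K}|\mathbb G|\to0$ in probability, and by monotonicity almost surely. Thus $\mathbb G\in C_0(S)$, and its truncations converge to it. Convergence of all truncations together with \eqref{eq:tail} implies weak convergence in $C_0(S)$ \citep[Theorem 3.2]{Bill}.

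{\bf Second statement.} Whenever $N_k>0$ we have $\|D_n-D\|\ge|\hat w_k^r-w_k^r|$. By \eqref{eq:wlim}, for all $x$ and $K$,
\[
\liminf_n\Prb\{\sqrt n\|D_n-D\|>x\}\ge\Prb\Big\{\max_{k\in\K,\,k\le K}r\,w_k^r|\zeta_k-\zeta_*|>x\Big\}.
\]
It suffices to show that $\sup_{k\in\K}w_k^r|\zeta_k-\zeta_*|=\infty$ almost surely.

For large $k\in\K$, the set $B_k$ attaining $d_k$ is unique and lies in $\{k,k+1,\dots\}$. So $U_k=\sqrt{d_k}\,\zeta_k=W(B_k)/\sqrt{d_k}$ is standard normal and depends only on $(g_j)_{j\ge k}$. For each $y$, the event $\{\limsup_k|U_k|\ge y\}$ has positive probability by the reverse Fatou lemma. It is a tail event, so its probability is one. Since $r\le1/2$, we have $w_k^r\ge\sqrt{d_k}$, and
\[
w_k^r|\zeta_k-\zeta_*|\ge|U_k|-\sqrt{d_k}\,|\zeta_*|.
\]
The right side is almost surely unbounded above. \qed

\section{Proof of Theorem \ref{thm:regions}}

{\bf First statement.} The inclusions hold whenever $\|D_n-D\|\le\eps$, so they follow from Theorem~\ref{thm:as}. They imply
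\[
\{D>\alpha\}\subset\liminf_nD_n^\alpha\subset\limsup_nD_n^\alpha\subset\{D\ge\alpha\},
\]
and the outer sets differ by $\{D=\alpha\}$.

{\bf Second statement.} Since $w_k\to0$, the number $g=\inf_{k\in\K}|w_k^r-\alpha|$ is positive, and $\K_\alpha=\{k\in\K:w_k^r>\alpha\}$ is finite and nonempty. Once $\|D_n-D\|<g$, both regions meet exactly the $S_k$ with $k\in\K_\alpha$.

Fix such a $k$ and let $h=\sup_{S_k}|D_n-D|$. Both depths are concave on $S_k$. Let $s\in D_n^\alpha\cap S_k$, and let $s^*$ maximize $D$ on $S_k$. With $t=h/(w_k^r-\alpha+h)\le h/g$,
\[
D\big((1-t)s+ts^*\big)\ge(1-t)(\alpha-h)+tw_k^r=\alpha .
\]
So $s$ is within $h/g$ of $D^\alpha$. Exchange the roles of $D$ and $D_n$, taking $t=h/(\hat w_k^r-\alpha+h)$. This is again at most $h/g$, because $\hat w_k^r\ge w_k^r-h$. Therefore
\[
d_H(D_n^\alpha,D^\alpha)\le g^{-1}\max_{k\in\K_\alpha}\sup_{S_k}|D_n-D|,
\]
and Lemma~\ref{lem:finite} gives both rates.

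{\bf Third statement.} Let $l$ be a mode of $p$. As $\alpha<1$, we have $l\ne k$. The sequence $p_lN_k-p_kN_l$ is a nondegenerate centered random walk with bounded steps, so almost surely it is negative infinitely often. At those times $\hat w_k\le N_k/N_l<w_k$, and $D_n^\alpha$ does not meet $S_k$. The region $D^\alpha$ contains the maximizer of $D$ on $S_k$, so the Hausdorff distance is $1$. \qed

\end{document}
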